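# Optimal Regret for Decentralized Online Learning with Slowly Varying Nonsmooth Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study decentralized online learning with convex Lipschitz local costs that the agents access through proximal steps. For $n$ agents on a network of diameter $\sigma$, we give a restarted alternating direction method of multipliers (ADMM) with global regret $O(n\sigma\sqrt{N+\log(2T/\sigma)})$ after $T$ rounds. Here $N$ counts the dyadic time windows in which the costs change appreciably. The bound is always $O(n\sqrt{\sigma T})$, and it falls to $O(n\sigma\sqrt{\log T})$ when the costs change a bounded number of times. For strongly convex costs of bounded total variation, the regret is bounded independently of $T$. The algorithm needs no smoothness and no knowledge of $T$ or of the variation. Among deterministic algorithms, on networks such as paths, cycles and grids, we prove matching lower bounds for every prescribed schedule of changes.

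**Keywords** Multi-agent network · Online learning · ADMM · Regret lower bounds

**Mathematics Subject Classification** 90C25 · 68W27

## 1 Introduction

A connected network of $n$ agents learns a vector in $\mathbb R^p$ from $n$ data streams. In round $k$, agent $i$ holds an estimate $x_k^i$ and receives a local cost $f_k^i$. After $T$ rounds the benchmark is

$$\tilde x^*\in\operatorname*{argmin}_{x}\sum_{k=1}^T\sum_{i=1}^n f_k^i(x),$$

and the global regret evaluates each agent's estimates on the costs of the whole network:

$$\mathcal R_{\mathrm G}=\max_{i'}\sum_{k=1}^T\sum_{i=1}^n\big(f_k^i(x_k^{i'})-f_k^i(\tilde x^*)\big).$$

Suppose that the costs are convex and $L$-Lipschitz, that $\|\tilde x^*\|\le D$, and that the network has $m$ arcs and diameter $\sigma$. Building on [2], Xu, Ling and Ribeiro [1] proposed an online decentralized ADMM called oDM. With its free constant optimized, their Theorem 4.6 gives $\mathcal R_{\mathrm G}=O(nLD\sqrt{m\sigma T})$. For $\mu$-strongly convex costs, their Theorem 4.7 gives $O(\Gamma_{\mathrm u}n^2\sigma L^2\mu^{-1}\log T)$, where $\Gamma_{\mathrm u}$ is the largest eigenvalue of the unoriented Laplacian.

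Work on subgradient methods, going back to [3], has since improved the dependence on the network. For a gossip matrix with spectral gap $\rho$, Wan et al. [4] obtain $O(n\rho^{-1/4}\sqrt{T\log n})$ and $O(n\rho^{-1/2}\log n\log T)$ in the two cases. They also prove worst-case lower bounds that match up to the factors in $\log n$. Recent extensions treat compressed communication [5] and feedback delays [6].

These guarantees do not improve when the costs change slowly. For nonsmooth costs, a deterministic subgradient method can suffer regret of order $\sqrt T$ even if the costs never change (Proposition 4.8). The authors of [1] expected local optimization steps to be more powerful than subgradient steps. We determine how much more powerful they are. Under the hypotheses of [1, Theorem 4.6], we prove

$$\mathcal R_{\mathrm G}=O\Big(n\sigma LD\sqrt{N+\log(2T/\sigma)}\Big),\tag{1.1}$$

where $N\le 2T/\sigma$ is the number of rough windows defined in Sect. 2. For example, costs that switch $S$ times give regret $O(n\sigma LD\sqrt{(S+1)\log(2T)})$. Any sequence with total variation $o(T)$ gives regret $o(\sqrt T)$. We prove an analogous bound for strongly convex costs, and lower bounds that match both, including the logarithms.

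Since $\sigma=O(\rho^{-1/2}\log n)$ by the Chebyshev argument of [7], our bounds are never of larger order than those of [4]. We communicate along a spanning tree, whereas [4] uses a prescribed gossip matrix and a bounded decision set. The worst-case order $n\sqrt{\sigma T}$ alone is not new, since it follows from tree relaying and the delayed-feedback reduction of [8]. The contribution is the replacement of $T/\sigma$ by $N+\log(2T/\sigma)$, and its optimality.

The closest variation-dependent results are centralized. Optimistic methods [9, 10] exploit slow variation of smooth costs. Campolongo and Orabona [11] remove smoothness by taking proximal steps on the entire cost, which no agent in a network can do. Optimal rates for minimizing a fixed nonsmooth sum are given in [12–14]. Those results concern a final output rather than regret under changing costs.

We use consensus ADMM [15] and its standard ergodic estimate (cf. [16]), the idea of predicting the next costs [9, 10], interleaved copies [8], doubling epochs [17], and dyadic time windows as in [18]. The lower bounds adapt the chain construction and resisting oracle of [12, 13]. The new elements are the restart rule and its analysis, and the superposition of many chains under a given variation budget.

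## 2 Problem Statement

The network is connected and bidirectional, $n\ge2$, and $T\ge\sigma$. Logarithms have base 2. The letter $C$ denotes absolute constants that may change from line to line.

In round $k$, agent $i$ commits to $x_k^i$, receives $f_k^i$, and computes. It then broadcasts one vector in $\mathbb R^p$, which its neighbors can use from round $k+1$ on. An agent accesses any cost $f$ that it has received through an oracle. Given $x$ and $\lambda>0$, the oracle returns $f(x)$, some subgradient at $x$, and

$$\operatorname{prox}_{\lambda f}(x)=\operatorname*{argmin}_u\Big\{f(u)+\frac1{2\lambda}\|u-x\|^2\Big\}.$$

The algorithm oDM is of this type.

**Assumption 2.1** Every $f_k^i$ is convex and $L$-Lipschitz on $\mathbb R^p$, and a minimizer $\tilde x^*$ with $\|\tilde x^*\|\le D$ exists.

**Assumption 2.2** Every $f_k^i$ is $\mu$-strongly convex on the ball $\{\|x\|\le2D\}$.

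Assumption 2.2 is used only where stated. It is restricted to a ball because no function is both Lipschitz and strongly convex on all of $\mathbb R^p$.

To measure change, put $f_k^i=f_T^i$ for $k>T$ and define

$$\Delta(k,k')=\Big(\frac1n\sum_{i=1}^n\operatorname{Lip}(f_k^i-f_{k'}^i)^2\Big)^{1/2},\qquad \operatorname{osc}(I)=\max_{k,k'\in I}\Delta(k,k').$$

Here $\operatorname{Lip}$ is the Lipschitz constant, so $\Delta$ is a pseudometric. For integers $j,q\ge0$, the *window* of level $j$ and position $q2^j$ is the set of rounds

$$W_{j,q}=[\,q2^j\sigma+1,\ (q+1)2^j\sigma+1\,].$$

Consecutive windows share an endpoint. A window is *rough* if $q\ge1$ and $\operatorname{osc}(W_{j,q})\ge2^{-j}L$. Define

$$N=\#\{\text{rough windows}\},\qquad H=\sum_{W_{j,q}\text{ rough}}\frac1{q2^j}.\tag{2.1}$$

These quantities enter only the analysis.

## 3 Algorithm Development

The algorithm, which we call rDM, runs ADMM on recently observed costs to produce a forecast. It uses the forecast until it expires or fails a test, and prepares the next one in the meantime. The agents know $n$, $\sigma$, $L$, $D$ and a breadth-first spanning tree. In the strongly convex case they also know $\mu$.

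**Communication.** Divide time into *frames* of $20\sigma$ rounds. Two independent copies of the algorithm supply the estimates in the first and second halves of each frame, respectively. From now on we describe one copy.

Its *step* $t$ is its half of frame $t$. Throughout this step all agents use one estimate $x_t$. Let $F_t$ be the average of the $10n\sigma$ costs received in the step. A network-wide average takes $2\sigma$ rounds, by summing up the tree and sending the result down. Hence the copy can deliver five averages to all agents before its next step begins.

**Runs.** The steps are grouped into *runs*. A run has a starting point $z_1$ and a scale $\gamma>0$. It works with the 1-Lipschitz costs $x\mapsto f_k^i(\gamma x)/(\gamma L)$, and its points are multiplied by $\gamma$ to return to the original units. We describe a run in these normalized units and set $\eta=1/200$.

**Forecasts.** Given reference costs $\varphi^i$ and a center $c$, consensus ADMM starts from $v_0=c$, $\alpha_0^i=0$ and iterates

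$$v_s^i=\operatorname{prox}_{\varphi^i}(v_{s-1}-\alpha_{s-1}^i),\qquad v_s=\frac1n\sum_iv_s^i,\qquad \alpha_s^i=\alpha_{s-1}^i+v_s^i-v_s.\tag{3.1}$$

Let $\zeta_s^i=v_{s-1}-\alpha_{s-1}^i-v_s^i\in\partial\varphi^i(v_s^i)$. After $\nu\ge1$ iterations, put $\pi_s=\frac{2(\nu-s+1)}{\nu(\nu+1)}$. The *forecast* consists of $c$ and

$$x=\sum_{s=1}^\nu\pi_sv_s,\qquad y^i=\sum_{s=1}^\nu\pi_s\zeta_s^i,\qquad M=\frac1\nu\sum_{s=1}^\nu\|v_s-c\|^2,\qquad w=2(\nu+1).\tag{3.2}$$

The point $x$ is the estimate, $y^i$ predicts agent $i$'s subgradient, and $w$ is the forecast's lifetime. All can be maintained by running sums.

**Tests.** When this forecast is used in step $t$, agent $i$ computes, for each round $k$ of the step,

$$\hat x_k^i=\operatorname{prox}_{4wf_k^i}(x+4wy^i),\qquad g_k^i=y^i+\frac{x-\hat x_k^i}{4w}\in\partial f_k^i(\hat x_k^i).$$

Let $g_t$ and $a_t$ be the averages over $(i,k)$ of $g_k^i$ and of $f_k^i(x)-f_k^i(\hat x_k^i)-\langle g_k^i,c-\hat x_k^i\rangle$. The *charge* and the *excess* of the step are

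$$\chi_t=a_t+3\eta w\|g_t\|^2,\qquad \xi_t=\chi_t-\frac{2-M}{w}.$$

The step is *ordinary* if $\xi_t\le1$, and *exceptional* otherwise. In an exceptional step we instead take $\hat x_k^i=x$ and $g_k^i\in\partial f_k^i(x)$, recompute $g_t$ and $a_t=\langle g_t,x-c\rangle$, and replace the charge by $\chi_t=a_t+3\eta$.

**Algorithm 1** One run of rDM

The run consists of blocks $b=1,2,\dots$. Block 1 uses $x=c=z_1$, $M_1=0$ and $w_1=1$, and its single step is declared exceptional. Block $b$ proceeds as follows.

1. Initialize (3.1) with center $z_b$. Its reference costs are those received in the first round of the block.
2. Make one step with the current forecast, whose parameters are $M_b,w_b$. Compute $g_t$ and $\chi_t$.
3. Perform one iteration of (3.1), unless at least one has been performed in this block and the resulting value of $M$ is at least $3\log w_b$.
4. End the block if the step is exceptional, or the block's excesses sum to more than 1, or the block has lasted $w_b$ steps. Otherwise return to 2.
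5. Set $z_{b+1}=z_b-\eta G_b$, where $G_b$ is the sum of the $g_t$ in the block. Block $b+1$ uses the forecast (3.2) prepared in block $b$.

**Scheduling.** Runs are numbered $e=0,1,\dots$ and are scheduled as follows, in the original units.

- *Convex schedule.* Run $e$ starts at $0$ with $\gamma=D2^{-e}$. It ends after the first step at which its charges sum to more than $4^e$.
- *Strongly convex schedule.* Run $e$ lasts $2^e$ steps and has $\gamma=1600L/(\mu2^e)$. Run 0 starts at $0$. Each later run starts at the average $\bar z$ of the points $\Pi\hat x_k^i$ of the preceding run, where $\Pi$ projects onto $\{\|x\|\le D\}$.

The five averages needed in a step are $a_t$, the two versions of $g_t$, the iterate $v_s$, and the average of $\Pi\hat x_k^i$. Each agent makes at most four oracle calls per round.

## 4 Regret Bounds

We first bound the regret of a run by its charges, and the charges by the number of rough windows (Sect. 4.1). Summing over runs gives the upper bounds (Sect. 4.2). Lower bounds follow in Sect. 4.3. Assumption 2.1 holds throughout.

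If the last frame is incomplete, we fill it with zero costs for the analysis of the runs. This changes neither the estimates up to round $T$ nor the regret. Rough windows still refer to the sequence of Sect. 2.

### 4.1 Supporting Lemmas

The first two lemmas are in normalized units. They show that a forecast passes its test unless the costs have changed.

**Lemma 4.1** *Let the $\varphi^i$ be convex and 1-Lipschitz, and let $\bar y=\frac1n\sum_iy^i$. There are affine functions $\underline\varphi^i\le\varphi^i$ with gradients $y^i$ such that*

$$\frac1n\sum_i\big(\varphi^i(x)-\underline\varphi^i(c)\big)\le\frac{2(1-M)}w,\qquad\|x-c\|^2\le2M,\qquad\|\bar y\|^2\le\frac{16M}{w^2}.$$

*Starting from $M=0$, each iteration increases $\sqrt M$ by at most 1.*

The proof is in Appendix 1.

**Lemma 4.2** *Suppose that the forecast was computed from the costs of round $k_0$, and that $\Delta(k,k_0)\le\theta L$ for every round $k$ of step $t$. Then $\xi_t\le2w\theta^2$.*

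The proof is in Appendix 2. The next lemma is in the original units.

**Lemma 4.3** *For a run of $\tau$ steps and any $u$ with $\|u\|\le D$,*

$$\sum_t\big(F_t(x_t)-F_t(u)\big)\le\frac{100L}{\gamma}\|z_1-u\|^2+\gamma L\sum_t\chi_t.$$

*If the costs of the run satisfy Assumption 2.2, then $\frac{\mu\tau}8\|\bar z-u\|^2$ may be subtracted from the right-hand side.*

The proof is in Appendix 3.

**Lemma 4.4** *Suppose that a run has $\tau$ steps and that its frames meet $N'$ rough windows. Then*

$$\sum_t\chi_t\le C\big(N'+\log(2\tau)\big),\qquad\max_t\chi_t\le C\sqrt{\log(2\tau)}.$$

The proof is in Appendix 4.

### 4.2 Bounds of the Global Regret

**Theorem 4.5** *On every connected network, rDM with the convex schedule satisfies*

$$\mathcal R_{\mathrm G}\le C\,n\sigma LD\sqrt{N+\log(2T/\sigma)}.$$

The proof is in Appendix 5.

**Theorem 4.6** *If Assumption 2.2 also holds, rDM with the strongly convex schedule satisfies*

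$$\mathcal R_{\mathrm G}\le C\,\frac{n\sigma L^2}{\mu}\,(1+H).$$

The proof is in Appendix 6.

*Remark* All agents use the same estimates, so these bounds also apply to the nominal regret of [1].

### 4.3 Lower Bounds

A *budget* consists of nonnegative numbers $\delta,\delta_2,\dots,\delta_T$, with $\delta_k=0$ for $k>T$. A cost sequence *obeys* it if $\Delta(k-1,k)\le\delta_k$ and $\Delta(k,k')\le\delta$ for all $k,k'$.

For a window $W=[k,k']$, put $\delta(W)=\delta_{k+1}+\dots+\delta_{k'}$. Define $N^*$ and $H^*$ by (2.1), with $\min\{\delta,\delta(W)\}$ in place of $\operatorname{osc}(W)$. Every sequence obeying the budget has $N\le N^*$ and $H\le H^*$.

A network is *$\beta$-balanced*, for $\beta>0$, if it contains two sets of at least $\beta n$ agents at distance at least $\beta\sigma$ from each other. Paths, cycles, square grids, stars and complete graphs are balanced with an absolute $\beta$.

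**Theorem 4.7** *Fix a $\beta$-balanced network, a horizon $T$, a budget and an integer $Q\ge1$, and let $p$ be sufficiently large. Consider any deterministic algorithm making at most $Q$ oracle calls per agent and round. It may know $T$ and the budget, and may send messages of any size. With $c_\beta>0$ depending only on $\beta$, the following hold.*

*(a) Some sequence obeying the budget and Assumption 2.1 gives*

$$\mathcal R_{\mathrm G}\ge c_\beta\, n\sigma LD\sqrt{N^*+\log(2T/\sigma)}.$$

*(b) If $D=L/(8\mu)$, some sequence obeying the budget and Assumptions 2.1 and 2.2 gives*

$$\mathcal R_{\mathrm G}\ge c_\beta\,\frac{n\sigma L^2}\mu(1+H^*).$$

The proof is in Appendix 7. Thus rDM is optimal for all budgets simultaneously, without knowing the budget. The classical construction of [19] shows that proximal steps are essential.

**Proposition 4.8** *Suppose that the oracle returns only values and subgradients, and that $p$ is sufficiently large. For every deterministic algorithm with at most $Q$ calls per agent and round, some time-invariant costs satisfying Assumption 2.1 give $\mathcal R_{\mathrm G}\ge nLD\sqrt{T/Q}$.*

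The proof is in Appendix 8.

## 5 Special Cases

Put $\bar T=T/\sigma$. A sequence has *amplitude* $\max_{k,k'}\Delta(k,k')$ and *total variation* $\sum_k\Delta(k-1,k)$. A *switch* is a round $k$ with $\Delta(k-1,k)>0$.

**Corollary 5.1** *The regret of rDM is bounded by the following orders. In the settings of Theorem 4.7(a) and (b), respectively, every entry is optimal.*

| Cost sequences | Convex, in units of $n\sigma LD$ | Strongly convex, in units of $n\sigma L^2/\mu$ |
|---|---|---|
| Arbitrary | $\sqrt{\bar T}$ | $\log(2\bar T)$ |
| Amplitude at most $\delta\le L$ | $\sqrt{\bar T\delta/L+\log(2\bar T)}$ | $1+(\delta/L)\log(2\bar T)$ |
| Total variation at most $V\le\bar TL$ | $(\bar TV/L)^{1/4}+\sqrt{\log(2\bar T)}$ | $\log(2+V/L)$ |
| At most $S\le\bar T/2-1$ switches | $\sqrt{(S+1)\log\frac{2\bar T}{S+1}}$ | $\log(2+S)$ |

The proof is in Appendix 9.

## 6 Conclusion

Local proximal steps let a network learn slowly varying nonsmooth costs with regret far below $\sqrt T$. The attainable regret is governed by the rough windows, and a restarted ADMM attains it without knowing them.

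The upper bounds hold on all connected networks and in all dimensions, with constants that we have not optimized. The lower bounds are proved only for deterministic oracle algorithms, on balanced networks and in high dimension. Our measure of change is the Lipschitz constant of a difference of costs, so even a small displacement of a kink can count as a large change.

## Appendix 1: Proof of Lemma 4.1

Write $\mathbb E$ for the average over $i$. From (3.1),

$$\mathbb E\alpha_s^i=0,\qquad\zeta_s^i=v_{s-1}-v_s-\alpha_s^i,\qquad v_s^i=v_s+\alpha_s^i-\alpha_{s-1}^i.$$

With $P_s=\frac12\|v_s-c\|^2+\frac12\mathbb E\|\alpha_s^i\|^2$, these identities give

$$\mathbb E\langle\zeta_s^i,v_s^i-c\rangle=\langle v_{s-1}-v_s,v_s-c\rangle+\mathbb E\langle\alpha_{s-1}^i-\alpha_s^i,\alpha_s^i\rangle\le P_{s-1}-P_s.$$

Define the affine minorants $l_s^i(u)=\varphi^i(v_s^i)+\langle\zeta_s^i,u-v_s^i\rangle$, and let $\bar v_r=\frac1r\sum_{s=1}^rv_s$. Since $\frac1r\sum_{s=1}^rv_s^i=\bar v_r+\alpha_r^i/r$, convexity and the Lipschitz bound give

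$$r\varphi^i(\bar v_r)\le\sum_{s=1}^r\varphi^i(v_s^i)+\|\alpha_r^i\|.$$

As $P_0=0$, it follows that

$$\mathbb E\Big[r\varphi^i(\bar v_r)-\sum_{s=1}^rl_s^i(c)\Big]\le\mathbb E\|\alpha_r^i\|-P_r\le\frac12-\frac12\|v_r-c\|^2.$$

Sum over $r=1,\dots,\nu$ and multiply by $\frac2{\nu(\nu+1)}$. We have $x=\frac2{\nu(\nu+1)}\sum_rr\bar v_r$, so Jensen's inequality proves the first claim with $\underline\varphi^i=\sum_s\pi_sl_s^i$.

Next, $\|x-c\|^2\le\sum_s\pi_s\|v_s-c\|^2\le2M$, because $\pi_s\le2/(\nu+1)$. Also $\bar y=\frac2{\nu(\nu+1)}\sum_r(c-v_r)$, so $\|\bar y\|^2\le4M/(\nu+1)^2=16M/w^2$.

Finally, $\|v_s-v_{s-1}\|=\|\mathbb E\zeta_s^i\|\le1$. Hence $\|v_s-c\|\le\|v_{s-1}-c\|+1$, and Minkowski's inequality gives the last claim. ∎

## Appendix 2: Proof of Lemma 4.2

Fix $(i,k)$ and drop these indices. Put $\lambda=4w$, $d=g-y$ and $\epsilon=\operatorname{Lip}(f-\varphi)$, so that $\hat x=x-\lambda d$. Then

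$$f(x)-f(\hat x)\le\varphi(x)-\varphi(\hat x)+\lambda\epsilon\|d\|\le\varphi(x)-\underline\varphi(c)-\langle y,\hat x-c\rangle+\lambda\epsilon\|d\|.$$

Add $\langle g,\hat x-c\rangle$ and apply Young's inequality twice:

$$\begin{aligned}f(x)-f(\hat x)-\langle g,c-\hat x\rangle&\le\varphi(x)-\underline\varphi(c)+\langle d,x-c\rangle-\lambda\|d\|^2+\lambda\epsilon\|d\|\\&\le\varphi(x)-\underline\varphi(c)+\frac{\|x-c\|^2}\lambda+\frac{\lambda\epsilon^2}2-\frac\lambda4\|d\|^2.\end{aligned}$$

Averaging over $(i,k)$ and using Lemma 4.1 gives

$$a_t\le\frac{2(1-M)}w+\frac M{2w}+2w\theta^2-w\|g_t-\bar y\|^2.$$

Since $\eta=1/200$, we also have

$$3\eta w\|g_t\|^2\le6\eta w\|g_t-\bar y\|^2+\frac{96\eta M}w\le w\|g_t-\bar y\|^2+\frac M{2w}.$$

Adding the last two inequalities proves the lemma. ∎

## Appendix 3: Proof of Lemma 4.3

Work in normalized units, and put $z_0=z_1$ and $G_0=0$. The forecast used in block $b$ has center $z_{b-1}$. For each step $t$ of this block, the subgradient inequalities at the points $\hat x_k^i$ give

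$$F_t(x_t)-F_t(u)\le a_t+\langle g_t,z_{b-1}-u\rangle.\tag{A.1}$$

Define $G_b$ and $z_{b+1}$ for the last block too, even if it is unfinished. Then

$$\langle G_b,z_{b-1}-u\rangle=\frac{\|z_b-u\|^2-\|z_{b+1}-u\|^2}{2\eta}+\frac\eta2\|G_b\|^2+\eta\langle G_b,G_{b-1}\rangle.$$

The sum over $b$ is at most $100\|z_1-u\|^2+\frac{3\eta}2\sum_b\|G_b\|^2$.

Block $b$ has at most $w_b$ ordinary steps and at most one exceptional step, and $\|g_t\|\le1$. Thus

$$\|G_b\|^2\le2w_b\sum_{t\text{ ordinary}}\|g_t\|^2+2\cdot\mathbf 1\{\text{block }b\text{ has an exceptional step}\}.$$

Summing (A.1) gives the bound $100\|z_1-u\|^2+\sum_t\chi_t$. Rescaling proves the first claim.

For the second claim, use the original units and let $g\in\partial f(\hat x)$. The function $\psi(x)=f(x)-f(\hat x)-\langle g,x-\hat x\rangle$ is convex and nonnegative, and it vanishes at $\hat x$. It is therefore nonincreasing along the segment from $u$ to $\hat x$.

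The initial piece of this segment, of length $\varrho=\min\{\|u-\hat x\|,D\}$, lies in the ball of radius $2D$. On that piece $\psi$ is $\mu$-strongly convex and is minimal at the far end. Since $\|u-\Pi\hat x\|\le\min\{\|u-\hat x\|,2D\}\le2\varrho$, we get

$$\psi(u)\ge\frac\mu2\varrho^2\ge\frac\mu8\|u-\Pi\hat x\|^2.$$

Keep this term in each subgradient inequality behind (A.1), and apply Jensen's inequality over the run. ∎

## Appendix 4: Proof of Lemma 4.4

Let $\ell_b$ be the number of steps in block $b$. Put $\ell_0=0$ and $K_b=\ell_{b-2}+\ell_{b-1}+\ell_b\le\tau$. For $b\ge2$, instruction 3 and Lemma 4.1 give three facts:

- (i) $4\le w_b\le4\ell_{b-1}$.
- (ii) Either $w_b>2\ell_{b-1}$, or $M_b\ge3\log w_{b-1}\ge3\log\ell_{b-1}$.
- (iii) $\sqrt{M_b}\le1+\sqrt{3\log w_{b-1}}\le1+\sqrt{3\log(4K_b)}$.

An ordinary step has charge at most 2. The excesses of the ordinary steps in a block sum to at most 2, so their charges sum to at most 4. An exceptional step has charge at most $\sqrt{2M_b}+1$.

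With (iii), this proves the bound on $\max_t\chi_t$. It also shows that the first and last blocks together contribute at most $C\log(2\tau)$. We consider only the other blocks from now on. They do not involve the padded frame.

**Charges of a block.** Let $X_b$ be the total charge of block $b$. Call the block *successful* if it consists of $w_b$ ordinary steps whose excesses sum to at most 1. Then $X_b\le3-M_b$ and $\ell_b=w_b\ge4$. Either alternative in (ii) gives

$$X_b\le3\log(\ell_b/\ell_{b-1}).\tag{A.2}$$

For an unsuccessful block, put $r_b=K_b$ if it has an exceptional step, and $r_b=K_b/\ell_b$ otherwise. In both cases $r_b\ge\max\{1,\ell_{b-1}/\ell_b\}$, so the bounds above give

$$X_b\le3\log(\ell_b/\ell_{b-1})+C(1+\log r_b).\tag{A.3}$$

The logarithms of ratios in (A.2) and (A.3) telescope to at most $3\log\tau$. It remains to bound the sum of $1+\log r_b$ over unsuccessful blocks.

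**Failure implies change.** Let $I_b$ be the $20\sigma K_b$ consecutive rounds in the frames of blocks $b-2,b-1,b$. Put $\theta_b=\operatorname{osc}(I_b)/L$. By Lemma 4.2 and (i), every excess in block $b$ is at most $8K_b\theta_b^2$.

If the block has an exceptional step, one excess is larger than 1. Otherwise its $\ell_b$ excesses sum to more than 1. In either case,

$$8K_b^2\theta_b^2>r_b.\tag{A.4}$$

**Change produces rough windows.** Choose $j$ with $20K_b\le2^j<40K_b$. At most two consecutive windows of level $j$ cover $I_b$. They share an endpoint, so one of them, $W^{(0)}$, satisfies $\operatorname{osc}(W^{(0)}\cap I_b)\ge\theta_bL/2$.

Repeated halving gives nested windows $W^{(s)}$ of level $j-s$, each meeting $I_b$, with $\operatorname{osc}(W^{(s)}\cap I_b)\ge2^{-s-1}\theta_bL$. By (A.4),

$$2^{j-s}\operatorname{osc}(W^{(s)})\ge10\cdot4^{-s}K_b\theta_bL\ge4^{-s}\sqrt{r_b}\,L.$$

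Note that $\log r_b\le j$. For every integer $0\le s\le\frac14\log r_b$, the window $W^{(s)}$ is therefore rough or has position 0. Assign these windows to $b$. There are at least $(1+\log r_b)/5$ of them.

**Bounded overlap.** A window assigned to $b$ meets $I_b$ and contains at most $2|I_b|$ rounds. Within a residue class of $b$ modulo 3, the intervals $I_b$ are disjoint. Among those to which a given window is assigned, at most two lie inside it and at most two extend beyond it. Hence each window is assigned at most 12 times.

At most $\log(80\tau)$ assigned windows have position 0, since their levels satisfy $2^j<40\tau$. Therefore

$$\sum_{b\text{ unsuccessful}}(1+\log r_b)\le60\big(N'+\log(80\tau)\big).\qquad∎$$

## Appendix 5: Proof of Theorem 4.5

Put $\Lambda=N+\log(2T/\sigma)\ge1$. Each copy has $\lceil T/(20\sigma)\rceil\le T/\sigma$ steps.

By the stopping rule and Lemma 4.4, the charges of run $e$ sum to at most $4^e+C\sqrt\Lambda$. Lemma 4.3 with $u=\tilde x^*$ bounds the contribution of this run by

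$$LD\big(101\cdot2^e+C2^{-e}\sqrt\Lambda\big).$$

If run $e$ is followed by another run, Lemma 4.4 gives $4^e<C\Lambda$. The contributions thus sum to at most $CLD\sqrt\Lambda$. Multiply by $10n\sigma$, the number of costs in a step, and add the two copies. ∎

## Appendix 6: Proof of Theorem 4.6

Let $\gamma_e$ be the scale of run $e$, so that $100L/\gamma_{e+1}=\mu2^e/8$. Apply Lemma 4.3 with $u=\tilde x^*$, keeping the negative term for every run except the last. That term cancels the initial term of the next run. Only the initial term of run 0 remains, and it is at most $\mu D^2/16$.

Assumptions 2.1 and 2.2, applied along a diameter of the ball of radius $2D$, imply $\mu D\le L/2$. So this term is at most $L^2/\mu$.

Run $e$ ends before frame $2^{e+1}$, so every window meeting it has position less than $40\cdot2^e$. Let $N_e$ count the rough windows with such positions. By Lemma 4.4, the charge terms sum to at most

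$$\frac{CL^2}\mu\sum_{e\ge0}2^{-e}(e+1+N_e)\le\frac{CL^2}\mu(4+80H).$$

Multiply by $10n\sigma$ and add the two copies. ∎

## Appendix 7: Proof of Theorem 4.7

Let $\mathcal V_1,\mathcal V_2$ be the two distant sets. Their distance is at least $d=\lceil\beta\sigma\rceil$. Since they are disjoint, $\beta\le1/2$ and $\kappa:=\lceil5/\beta\rceil\ge10$.

### Part (a)

**Selecting windows.** A window $W_a=W_{j_a,q_a}$ counted by $N^*$ starts in round $k_a=q_a2^{j_a}\sigma+1<T$. Its *test period* consists of the $2^{j_a}\sigma$ rounds starting at $k_a+2^{j_a}\sigma$.

Only the first $J=\lfloor\log(T/\sigma)\rfloor+1$ levels occur. Discard the windows whose test period is not contained in $[1,T]$; there are at most two per level. Of the remaining windows, keep the larger parity class of $q_a$.

For a kept window, let $\bar\omega_a(k)$ be 0 for $k\le k_a$, equal to $(\delta_{k_a+1}+\dots+\delta_k)/\delta(W_a)$ on $W_a$, and 1 afterwards. Let $a^+$ be the next kept window of the same level, and put

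$$\omega_a=\bar\omega_a-\bar\omega_{a^+},$$

with $\bar\omega_{a^+}=0$ if there is none. These weights are nonnegative and sum to at most 1 on each level. The parity condition ensures that $\omega_a=1$ on the test period of $a$.

For each level $j<J$, add one *initial* index $a$ with $j_a=j$, $k_a=1$, $\omega_a\equiv1$ and test period $[1,2^j\sigma]$. The total number of indices is $A\ge\max\{J,N^*/2\}$.

**The costs.** Put $\ell_a=\kappa2^{j_a}$ and $r_a=D/\sqrt{2A}$. Let $\mathbf e_{a,s}$, $0\le s\le\ell_a$, be orthonormal vectors to be chosen below. Define the *links*

$$b_{a,1}=\ell_a^{-1/2}\mathbf e_{a,0}-\mathbf e_{a,1},\qquad b_{a,s}=\mathbf e_{a,s-1}-\mathbf e_{a,s}\quad(2\le s\le\ell_a),$$

and the functions

$$\psi_1(x)=\Big(\sum_a\sum_{s\text{ odd}}\langle b_{a,s},x\rangle^2\Big)^{1/2},\quad\psi_2(x)=\Big(\sum_a\sum_{s\text{ even}}\langle b_{a,s},x\rangle^2\Big)^{1/2},\quad E_a(x)=|\langle\mathbf e_{a,0},x\rangle-r_a|.$$

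In round $k$, agents in $\mathcal V_1$ and $\mathcal V_2$ receive, respectively,

$$\frac L4\Big(\psi_1+\sum_a\frac{\omega_a(k)}{\ell_a}E_a\Big)\qquad\text{and}\qquad\frac L4\psi_2.$$

All other agents receive 0.

Links of equal parity are orthogonal and have norm at most $\sqrt2$. Also $\sum_a\omega_a(k)/\ell_a\le4/\kappa$. Hence the costs are convex and $L$-Lipschitz. They are nonnegative and all vanish at

$$u=\sum_au_a,\qquad u_a=r_a\Big(\mathbf e_{a,0}+\ell_a^{-1/2}\sum_{s=1}^{\ell_a}\mathbf e_{a,s}\Big).$$

Since $\|u_a\|^2=2r_a^2$, the point $u$ is a minimizer of norm $D$.

**The budget.** The kept windows containing both $k-1$ and $k$ are nested. The quantity $2^{j_a}\delta(W_a)$ is at least $L$ for the smallest of them, and it at least doubles from each to the next. Thus

$$\Delta(k-1,k)\le\frac L4\sum_{a:\ k-1,k\in W_a}\frac{2\delta_k}{\kappa2^{j_a}\delta(W_a)}\le\frac{\delta_k}\kappa.$$

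Weights vary only on levels with $2^{-j}\le\delta/L$. Therefore

$$\Delta(k,k')\le\frac L4\sum_{j:\,2^{-j}\le\delta/L}\frac2{\kappa2^j}\le\frac\delta\kappa.$$

**Choosing the vectors.** Divide time into stages of $d$ rounds. Odd stages and odd links belong to $\mathcal V_1$, and even ones to $\mathcal V_2$. *Release* $b_{a,1}$ at the start of the last odd stage that begins no later than $k_a$. Release each subsequent link one stage after its predecessor.

Simulate the algorithm, answering each query from the truncated cost in which unreleased links are omitted. Choose $\mathbf e_{a,s}$ when $b_{a,s}$ is released, and $\mathbf e_{a,0}$ together with $\mathbf e_{a,1}$. Each new unit vector is taken orthogonal to:

- all vectors already chosen;
- all estimates and queries of earlier rounds;
- all queries that the set not owning the current stage will make during that stage.

The last queries are already determined. Indeed, that set's truncated costs involve only vectors already chosen, and messages sent by the owning set cannot reach it within the stage. Vectors due after round $T$ are chosen at the end, orthogonal to everything. All choices are possible for large $p$.

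The answers are also valid for the true costs. Consider a query $x$ from either set, and let $U$ be the span of that set's unreleased links. Each vector $\mathbf e_{a,s}$ occurring in those links is chosen either later or at the start of the current stage by the other set. Thus $x\in U^\perp$.

The subgradients of the truncated cost lie in $U^\perp$, so its proximal point at $x$ lies there too. The true cost dominates the truncated cost and agrees with it on $U^\perp$. Hence the returned value, subgradient and proximal point are valid, and the simulation is an execution on the true costs.

**The regret.** The last link of $a$ is released after round $k_a+(\ell_a-3)d\ge k_a+2^{j_a+1}\sigma$. Thus every estimate $x$ in the test period of $a$ is orthogonal to $\mathbf e_{a,\ell_a}$.

Put $\theta_a(x)=(\sum_s\langle b_{a,s},x\rangle^2)^{1/2}$, so that $(\sum_a\theta_a^2)^{1/2}\le\psi_1+\psi_2$. Since $\sum_sb_{a,s}=\ell_a^{-1/2}\mathbf e_{a,0}-\mathbf e_{a,\ell_a}$, Cauchy–Schwarz gives $|\langle\mathbf e_{a,0},x\rangle|\le\ell_a\theta_a(x)$ for such an estimate. Hence

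$$\psi_1(x)+\psi_2(x)+\frac{E_a(x)}{\ell_a}\ge\frac{r_a}{\ell_a}.\tag{A.5}$$

At most two indices per level are tested in a round, so the sum of their values $r_a/\ell_a$ is at most four times the largest. The network cost in that round is therefore at least $\frac{\beta nL}{16}\sum_{a\text{ tested}}r_a/\ell_a$. Summing over rounds,

$$\mathcal R_{\mathrm G}\ge\frac{\beta n\sigma L}{16\kappa}\sum_ar_a=\frac{\beta}{16\sqrt2\,\kappa}\,n\sigma LD\sqrt A.$$

This proves (a).

### Part (b)

Let $h(x)=\frac\mu2\|x\|^2$ for $\|x\|\le2D$, continued radially with slope $2\mu D=L/4$. Put $\tau_a=q_a2^{j_a}$.

Repeat the construction without the initial indices. Before choosing a parity class, also discard all windows with $q_a\le2^{j_a}$. Each of the two discarding rules removes at most 4 from $H^*$. Keep the parity class with the larger sum of $1/\tau_a$. Then

$$\sum_a\frac1{\tau_a}\ge\frac{H^*-8}2,\qquad\sum_a\frac1{q_a^2}\le2.\tag{A.6}$$

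Set $\epsilon=\beta/(24\kappa)$ and $r_a=\epsilon D/\tau_a$. Add $h$ to every agent's cost. For agents in $\mathcal V_1$, also add the *persistent term*

$$\frac L{4\kappa}\sum_a\frac{\bar\omega_a(k)}{\tau_a}E_a.$$

By orthogonality, (A.6) and $2^{-j_a}\le\min\{1,\delta/L\}$, this term and its differences between rounds have Lipschitz constant at most $\min\{L,\delta\}/\kappa$. Since $\kappa\tau_a\ge\ell_a$, its change in round $k$ has Lipschitz constant at most $\delta_k/\kappa$. The costs thus remain $L$-Lipschitz, obey the budget, and satisfy Assumption 2.2.

The oracle argument still applies. The gradient $\nabla h(x)$ is a nonnegative multiple of $x$, so proximal points remain in $U^\perp$.

We have $\|u\|\le2\epsilon D\le D$. The total cost is at least $nTh(x)$ everywhere and equals $nTh(u)$ at $u$. A minimizer therefore exists and has norm at most $D$. It suffices to bound the regret against $u$ from below.

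Expanding $\mathbf e_{a,s}$ in terms of $\mathbf e_{a,0}$ and the links gives, for every $x$,

$$|\langle u_a,x-u_a\rangle|\le2r_aE_a(x)+r_a\ell_a\theta_a(x).$$

In round $k$, call $a$ *mature* if $k\ge k_a+2^{j_a}\sigma$. Use the tangent inequality for $h$ at $\sum_{a\text{ mature}}u_a$, together with $\mu D=L/8$ and (A.6):

$$h(x)-h(u)\ge-\mu\sum_{a\text{ immature}}r_a^2-\frac{\beta L}{4\kappa}\sum_{a\text{ mature}}\frac{E_a(x)}{\tau_a}-\frac{\beta L}8\big(\psi_1(x)+\psi_2(x)\big).$$

After summing over agents, the persistent terms absorb the second sum. The last term leaves at least $\frac{\beta nL}8(\psi_1+\psi_2)$ of the link costs.

At most one index per level is tested in round $k$, and each satisfies $\tau_a\sigma<k\le3\tau_a\sigma$. The sum of their values $r_a/\ell_a$ is therefore at most six times the largest. By (A.5), the regret against $u$ in this round is at least

$$\frac{\beta nL}{48}\sum_{a\text{ tested}}\frac{r_a}{\ell_a}-n\mu\sum_{a\text{ immature}}r_a^2.$$

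Index $a$ is immature for at most $2\tau_a\sigma$ rounds. Summing over rounds gives

$$\mathcal R_{\mathrm G}\ge\Big(\frac\beta{48\kappa}-\frac\epsilon4\Big)n\sigma L\sum_ar_a=\frac{\beta\epsilon}{96\kappa}\,n\sigma LD\sum_a\frac1{\tau_a}.$$

By (A.6), this proves (b) when $H^*\ge16$.

If $H^*<16$, use time-invariant costs: $h(x)+\mu D\langle\mathbf e,x\rangle$ on $\mathcal V_1$, and $h$ elsewhere. The first $d$ estimates of an agent in $\mathcal V_2$ do not depend on the unit vector $\mathbf e$, so we can choose $\mathbf e$ orthogonal to them. The minimizer is $-(|\mathcal V_1|/n)D\mathbf e$. Each of these $d$ rounds contributes at least $n\mu\beta^2D^2/2$, and later rounds contribute nonnegative amounts. This proves (b) in the remaining case. ∎

## Appendix 8: Proof of Proposition 4.8

Put $K=QT$. The $s$-th calls of all agents in round $k$ form batch $(k-1)Q+s$. Give every agent, in every round, the cost

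$$f(x)=L\max\Big\{0,\ \frac D{\sqrt K}+\max_{b\le K}\langle\mathbf e_b,x\rangle\Big\}.$$

Choose the unit vector $\mathbf e_b$ orthogonal to its predecessors and to all estimates and queries issued up to and including batch $b$. For a query in batch $b$, the inner maximum is nonnegative and is attained at an index at most $b$. The oracle can therefore answer using only $\mathbf e_1,\dots,\mathbf e_b$.

Every estimate is orthogonal to $\mathbf e_K$, so it has cost at least $LD/\sqrt K$. The point $-DK^{-1/2}\sum_b\mathbf e_b$ has norm $D$ and cost 0. Sum over agents and rounds. ∎

## Appendix 9: Proof of Corollary 5.1

**Upper bounds.** Let $N(y)$ count the rough windows of position at most $y$, so that $N=N(\bar T)$. Level $j$ contributes at most $y2^{-j}$ of them. It contributes none if $2^j\delta<L$, at most $2^jV/L$ under the variation bound, and at most $S$ under the switching bound. In the four cases we obtain

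$$N(y)\le2y,\qquad N(y)\le\frac{2y\delta}L,\qquad N(y)\le4\sqrt{\frac{yV}L},\qquad N(y)\le\sum_{j\ge0}\min\{S,y2^{-j}\}.$$

Theorem 4.5 now gives the convex column. For the other column, use Theorem 4.6 and

$$H\le\sum_{0\le e\le\log\bar T}2^{-e}N(2^{e+1}).$$

Under the variation bound, each summand is at most $C\min\{1,\sqrt{V/(2^eL)}\}$, so the sum is $O(\log(2+V/L))$. A sequence with $S$ switches has $V\le2LS$.

**Lower bounds.** Apply Theorem 4.7 with the following budgets. Unspecified $\delta_k$ are zero, and $\delta=L$ except in the first case. If the amplitude, variation or number of switches is zero, use the zero budget.

- *Amplitude.* Take $\delta_k=\delta$ and the least level with $2^j\ge L/\delta$. All windows of this level with $1\le q\le\bar T2^{-j}-2$ are counted. Counting them and summing $1/(q2^j)$ gives both entries, since $(\delta/L)\log(L/\delta)$ is bounded. The case $\delta=L$ gives the first row.
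- *Total variation, convex.* Take $\delta_k=V/T$ and the least level with $4^j\ge\bar TL/V$. The same range of $q$ gives $N^*\ge\frac12\sqrt{\bar TV/L}-3$.
- *Switches, convex.* Put $P=\lfloor T/(S+1)\rfloor$ and $\delta_{sP+1}=L$ for $1\le s\le S$. Every level with $2^j\sigma<P$ has $S$ counted windows.
- *Total variation or switches, strongly convex.* Put $\delta_{q\sigma+2}=L$ for $q=1,2,\dots$, as long as the class and the horizon allow. Each such $q$ adds at least $1/q$ to $H^*$. ∎

## References

[1] Xu, H.-F., Ling, Q., Ribeiro, A.: Online learning over a decentralized network through ADMM. J. Oper. Res. Soc. China **3**, 537–562 (2015)

[2] Wang, H., Banerjee, A.: Online alternating direction method. In: ICML (2012)

[3] Yan, F., Sundaram, S., Vishwanathan, S., Qi, Y.: Distributed autonomous online learning: regrets and intrinsic privacy-preserving properties. IEEE Trans. Knowl. Data Eng. **25**, 2483–2493 (2013)

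[4] Wan, Y., Wei, T., Xue, B., Song, M., Zhang, L.: Optimal and efficient algorithms for decentralized online convex optimization. arXiv:2402.09173 (2024)

[5] Yang, S., Yang, W., Jiang, W., Wan, Y., Zhang, L.: Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334 (2026)

[6] Qiu, H., Zhang, M., Achddou, J.: Decentralized online convex optimization with unknown feedback delays. arXiv:2601.07901 (2026)

[7] Chung, F., Faber, V., Manteuffel, T.: An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. SIAM J. Discrete Math. **7**, 443–457 (1994)

[8] Weinberger, M., Ordentlich, E.: On delayed prediction of individual sequences. IEEE Trans. Inf. Theory **48**, 1959–1976 (2002)

[9] Chiang, C.-K., Yang, T., Lee, C.-J., Mahdavi, M., Lu, C.-J., Jin, R., Zhu, S.: Online optimization with gradual variations. In: COLT (2012)

[10] Rakhlin, A., Sridharan, K.: Online learning with predictable sequences. In: COLT (2013)

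[11] Campolongo, N., Orabona, F.: Temporal variability in implicit online learning. In: NeurIPS (2020)

[12] Arjevani, Y., Shamir, O.: Communication complexity of distributed convex learning and optimization. In: NeurIPS (2015)

[13] Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: NeurIPS (2016)

[14] Scaman, K., Bach, F., Bubeck, S., Lee, Y.T., Massoulié, L.: Optimal algorithms for non-smooth distributed optimization in networks. In: NeurIPS (2018)

[15] Boyd, S., Parikh, N., Chu, E., Peleato, B., Eckstein, J.: Distributed optimization and statistical learning via the alternating direction method of multipliers. Found. Trends Mach. Learn. **3**, 1–122 (2011)

[16] He, B., Yuan, X.: On the O(1/n) convergence rate of the Douglas–Rachford alternating direction method. SIAM J. Numer. Anal. **50**, 700–709 (2012)

[17] Hazan, E., Kale, S.: Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. J. Mach. Learn. Res. **15**, 2489–2512 (2014)

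[18] Daniely, A., Gonen, A., Shalev-Shwartz, S.: Strongly adaptive online learning. In: ICML (2015)

[19] Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
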